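# Metabolic cost enables transitive inference in feature-learning networks, up to a sharp capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Humans and animals that learn $A>B$ and $B>C$ infer $A>C$. Norm minimization explains this ability in models with fixed representations, but ReLU networks that learn their representations can lose it. Which models can learn a suitable representation without an additive constraint has remained open. Here we solve the task for ReLU networks of arbitrary depth that minimize a cost on neural activity in addition to a cost on their weights. Their behavior is governed by the ratio $\varepsilon$ of the two costs in the first layer. First, on lists of $7\le n\le 4\varepsilon^{-1/3}$ items, every optimal network learns an explicit representation of rank difference, makes every transitive inference, and shows a symbolic distance effect. Second, this capacity, including the constant 4, is sharp as $\varepsilon\to0$. Finally, above capacity the network cuts the list into $J$ equal chunks and compares items by their position within a chunk. Its accuracy falls through the values $(J+1)/2J$ at explicit thresholds, and on very long lists its hidden units become sawtooth functions of rank with teeth of length $(24/\varepsilon)^{1/3}$. A generic efficiency principle thus produces a relational representation and determines how far it extends.

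## 1 Introduction

Relational knowledge lets a subject respond to combinations of items that it has never encountered. A standard test of this ability is **transitive inference** (TI), in which subjects are trained on adjacent pairs from an ordered list and tested on the remaining pairs. Many species succeed [2–4]. They usually do better on widely separated items (**"symbolic distance effect"**) and near the ends of the list (**"terminal item effect"**).

Lippl *et al.* [1] explained these behaviors for models that learn a minimal norm readout from a fixed representation. They also found, in simulations, that ReLU networks become worse at TI when they adapt their hidden layer. The journal version of their study attributes this to a "cooperative code," in which individual units capture only parts of the hierarchy. The networks of Nelli *et al.* [5] do learn to represent rank. However, as shown in [1], their tied input weights make the order-averaged output additive in the two items, which builds transitivity in. Lippl *et al.* therefore asked for models that learn a sensible relational representation without such a constraint [1, preprint version, Section 3.5].

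The exact theory has since been extended to relations with exceptions, again for fixed representations [6]. Ordered representations have also been observed in trained recurrent networks and transformers [7, 8]. These results do not say which learning principle guarantees such a representation, or for which lists.

We study a principle that makes no reference to relations: neural activity is costly [9]. Activity costs have been used to explain specialized and grid-like neurons [10, 11]. They also underlie theories of neural collapse, in which freely chosen features become constant within each class [12–14]. The closest result of this kind asks when a shallow ReLU network can realize the collapsed features [15]. On TI, realizing them requires a squared weight norm of order $n^3$, so the features cannot be treated as free.

Here we analyze the competition between the two costs. We show that optimal networks of every depth learn a rank representation up to an explicit list length, that this length is asymptotically sharp, and that longer lists are divided into chunks whose number and size we determine. The results concern global optima, as does the principle of norm minimization itself. We do not prove that gradient descent reaches them.

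## 2 Model setup

The items $1>2>\dots>n$ are represented by orthonormal vectors, which we take to be the standard basis of $\mathbb R^n$. A trial is the concatenation $(e_i,e_j)$. With $\sigma(z)=\max(z,0)$, a network with $D\ge1$ hidden layers computes

$$h^{(0)}=(e_i,e_j),\qquad h^{(l)}=\sigma(W_lh^{(l-1)}),\qquad f(i,j)=W_{D+1}h^{(D)}+b.$$

A positive output is a choice of item $i$. The readout bias $b$ is unpenalized. For $D=1$ we also allow it to be fixed at zero, which gives the architecture analyzed in [1]. The first hidden layer has at least $2n$ units, and the other widths are arbitrary.

There are $N=n-1$ premises, each presented in both orders:

$$f(k,k+1)=1,\qquad f(k+1,k)=-1,\qquad k=1,\dots,N.\tag{1}$$

We call a network **optimal** if it minimizes

$$C=\sum_{l=1}^{D+1}\lambda_l\|W_l\|_F^2+\sum_{l=1}^{D}\mu_l\sum_{\text{training trials}}\|h^{(l)}\|_2^2\tag{2}$$

subject to (1). Here all $\lambda_l>0$, $\mu_1>0$, and $\mu_l\ge0$ for $l\ge2$. Optimal networks exist by compactness. Global minimizers of the squared error plus $\gamma C$ approach the set of optimal networks as $\gamma\to0$. We define the **cost ratio** and the order-averaged margin by

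$$\varepsilon:=\lambda_1/\mu_1,\qquad \bar f(i,j):=\tfrac12\big(f(i,j)-f(j,i)\big).$$

A first-layer unit has weights $w=(u,v)$, preactivation $z_w(i,j)=u_i+v_j$, and activity $h_w=\sigma(z_w)$. Setting $u_i=v_j=\frac12$ and all other weights to $-\frac12$ gives a unit that responds only to the trial $(i,j)$. Sufficiently wide networks can therefore fit any relation, including intransitive ones. The model has no additive constraint.

## 3 Results

### 3.1 An activity cost charges each unit for the premises it ignores

We first describe the mechanism informally. As observed in [1, Appendix S1.1], the weights of a unit interleave into two sequences, which we call its **strands**:

$$p^{\rm odd}=(u_1,-v_2,u_3,-v_4,\dots),\qquad p^{\rm even}=(-v_1,u_2,-v_3,u_4,\dots).$$

Link $k$ of a strand $p$ has the drop $d_k=p_k-p_{k+1}$. If $k$ has the parity of the strand, then $d_k=z_w(k,k+1)$ and we call $k$ a *forward* link. Otherwise $d_k=-z_w(k+1,k)$ and we call it a *reverse* link.

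A forward link with $d_k\le0$ is a **break**: the unit ignores that premise. The other forward links are *intact*. Breaks divide a strand into intervals, its **chunks**. A unit is *selective* if it is silent on all trials $(k+1,k)$. In that case its strands are nonincreasing on each chunk, so each chunk carries a ranking.

In the regimes studied below, every unit of an optimal network is selective, possibly after exchanging $u$ and $v$ ("mirroring"). Consider a response that is an average of selective units $w_r$, with weights $\pi_r$, and that equals one on every trial $(k,k+1)$. Up to a constant, its mean first-layer cost is proportional to

$$\sum_r\pi_r\Big(\sum_k\big(h_{w_r}(k,k+1)-1\big)^2+\varepsilon\|w_r\|^2\Big).$$

A break therefore costs about one. A ranking that spans $\ell$ items costs about $\varepsilon\ell^3/48$. A strand with $J$ equal chunks thus costs about

$$J-1+\frac{\varepsilon n^3}{48J^2}.\tag{3}$$

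The weight cost favors many short rankings and the activity cost favors a single long one. The following theorems show that (3) gives the correct answer among all networks.

### 3.2 Below capacity, optimal networks of every depth learn a rank representation

Let $\omega=1$ for odd $n$ and $\omega=0$ for even $n$, and define

$$z^*(i,j):=\frac{j-i+1}{2}+\omega\,\frac{(-1)^i+(-1)^j}{4n}.\tag{4}$$

**Theorem 1.** *Let $7\le n\le4\varepsilon^{-1/3}$. In every optimal network, the preactivation of each first-layer unit is a nonnegative multiple of $z^*(i,j)$ or of $z^*(j,i)$. Moreover, $|b|\le1$ and*

$$f(i,j)=b+(1-b)\,\sigma(z^*(i,j))-(1+b)\,\sigma(z^*(j,i)).$$

*In particular, for all $i<j$,*

$$f(i,j)\ge1,\qquad f(j,i)\le-1,\qquad\bar f(i,j)=z^*(i,j).$$

The proof is in Appendix S1.4. For the seven-item task of [1], any $\varepsilon\le64/343$ suffices.

Up to a parity term of size at most $1/2n$, the hidden layer represents only the rank difference $j-i$. This is the kind of representation that [1] obtained only by tying the input weights. The network answers every pair correctly in both orders, and its margin grows linearly with symbolic distance. For a fixed, partly conjunctive representation, in contrast, the test margin between nearby items in the middle of the list decays exponentially with $n$ [1, Eq. (2)].

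Weak regularization adds a terminal item effect on the training cases.

**Corollary.** *Let $D=1$, $b=0$, and $7\le n\le4\varepsilon^{-1/3}$. There are $c>0$ and $\delta_k\in[0,1]$ such that global minimizers of the squared error plus $\gamma C$ satisfy, as $\gamma\to0$,*

$$1-\bar f(k,k+1)=c\gamma\Big(1+\tfrac{\varepsilon}{4}\big(k(n-k)+\delta_k\big)\Big)+o(\gamma).$$

### 3.3 Above capacity, the list breaks into equal chunks

The expression (3) is minimized at $J$ exactly when $x_{J-1}\le\varepsilon n^3\le x_J$, where

$$x_J:=\frac{48J^2(J+1)^2}{2J+1}.\tag{5}$$

In particular, $x_0=0$ and $x_1=64$. Given $J$, let $\xi_i$ be the fractional part of $J(i-\frac12)/n$. This is the relative position of item $i$ within its chunk when the list is cut into $J$ equal parts.

**Theorem 2.** *Consider any sequence of optimal networks, of arbitrary depths, with $\varepsilon\to0$ and $\varepsilon n^3\to x\in(0,\infty]$. Eventually every nonzero first-layer unit is selective, after mirroring if necessary. The following hold uniformly over these units.*

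*(a) Suppose $x_{J-1}<x<x_J$. Then each strand eventually has exactly $J$ chunks, each of length $(1+o(1))n/J$. For every $\delta>0$, uniformly over items with $\xi_i,\xi_j\in[\delta,1-\delta]$,*

$$\bar f(i,j)=\frac{n}{2J}(\xi_j-\xi_i)+o(n).$$

*The fraction of ordered pairs answered correctly tends to $(J+1)/(2J)$.*

*(b) If $x=\infty$, every chunk has length $(1+o(1))(24/\varepsilon)^{1/3}$.*

*(c) If $64<x\le\infty$, there is eventually a pair $i<j$ with $f(i,j)\le-1$ and $f(j,i)\ge1$.*

The proof is in Appendix S2. Part (c) shows that the capacity in Theorem 1 is sharp. For every $\delta>0$ and all sufficiently small $\varepsilon$, every optimal network makes errors on every list longer than $(4+\delta)\varepsilon^{-1/3}$. Additional depth, width, or activity cost in later layers does not raise this capacity.

The first phases are as follows.

| $n\varepsilon^{1/3}$ | Chunks | Limiting accuracy |
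|---|---|---|
| 0 to 4 | 1 | 1 |
| 4 to 7.02 | 2 | 3/4 |
| 7.02 to 9.96 | 3 | 2/3 |
| 9.96 to 12.87 | 4 | 5/8 |

Nothing in the training data marks the chunk boundaries, and the network still answers the premises that cross them correctly. Its errors on test pairs are nevertheless confident. For example, it prefers an item near the top of the second chunk to an item near the bottom of the first, with a margin of order $n$.

## 4 Discussion

We have shown that a standard ReLU network with costly activity has a rank representation as its exact optimum, although it can also represent intransitive relations. At the level of optimal solutions, this answers the challenge posed in [1]. The cost ratio plays a role for learned representations similar to that of the conjunctivity factor for fixed ones: it is a single scalar that summarizes the effect of the model on generalization.

The two accounts make different predictions. The fixed-representation model never reverses a pair, and its margins fade smoothly towards the middle of a long list. The present model predicts an abrupt change with list length, followed by below-chance performance on particular pairs that straddle the middle. Monkeys are known to transfer ordinal position between separately learned lists [16]. Theorem 2 predicts comparison by position within a single list, once that list is long enough.

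Our proofs build on several established ideas. We use convex duality over hidden units [17, 18], which has also been used to identify the features learned on algebraic tasks [19]. The reduction of deep networks adapts layerwise norm bounds [20, 21]. The energy of a strand resembles that of a brittle film on a substrate, where regularly spaced cracks are well known [22]. Sawtooth minimizers with a cube-root period also occur in other variational problems [23]. In our setting, the units must jointly fit every premise, so the cost of a break is itself an unknown. Controlling it uniformly in $n$ is the main step in the proof of Theorem 2.

The analysis has limits. A ReLU unit receives no gradient from a premise on which it is silent, so gradient descent could retain breaks that the optimum does not have. We assumed orthonormal items and no hidden biases, and we used a readout bias for $D\ge2$. Theorem 2 concerns small $\varepsilon$, so it does not cover networks without an activity cost. For $x=\infty$, it determines the units but not the limiting accuracy. Finally, the model does not produce the memorization or asymmetry effects discussed in [1].

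## S1 Mathematical companion

### S1.1 Each unit of an optimal code minimizes the same energy

For a function $g$ on ordered pairs, define its mirror image $\tilde g(i,j)=g(j,i)$ and

$$g^+_k=g(k,k+1),\qquad g^-_k=g(k+1,k),\qquad\|g\|^2=\|g^+\|^2+\|g^-\|^2.$$

Thus $w$ is selective exactly when $h_w^-=0$. Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, and set

$$\nu(w):=\big(\|h_w\|^2+\varepsilon\|w\|^2\big)^{1/2}.$$

This function is positively homogeneous and invariant under mirroring. A *code* is a finite family of selective units with $\sum_rh^+_{w_r}=\mathbf 1$. Let $R$ be the infimum of $\sum_r\nu(w_r)$ over codes.

**Lemma S1.1.** *The infimum is attained by a code with at most $n$ units. There is $t\in\mathbb R^N$ such that*

$$\langle t,\mathbf 1\rangle=R^2,\qquad\langle t,h_w^+\rangle\le R\,\nu(w)\quad\text{for all selective }w.\tag{S1}$$

*Proof.* Let $\mathcal K$ be the convex hull of the compact set $\{h_w^+:w\text{ selective},\ \nu(w)\le1\}$. It contains zero and, by the single-trial units of Section 2, a positive multiple of each coordinate vector. Hence small positive multiples of $\mathbf 1$ are interior points of $\mathcal K$.

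By homogeneity, $R=\min\{s>0:\mathbf 1\in s\mathcal K\}$. Carathéodory's theorem gives an optimal code with at most $N+1$ units. The point $\mathbf 1/R$ lies on the boundary of $\mathcal K$, so it maximizes some nonzero functional $\langle t,\cdot\rangle$ over $\mathcal K$. Comparison with an interior multiple of $\mathbf 1$ gives $\langle t,\mathbf 1\rangle>0$. Rescaling $t$ gives (S1). □

For any $t$ satisfying (S1), define $F(g):=\langle t,g^+\rangle-\frac12\langle t,g^-\rangle$ and the *energy*

$$E(w):=\|h_w^+-t\|^2+\|h_w^-\|^2+\langle t,h_w^-\rangle+\varepsilon\|w\|^2=\|t\|^2-2F(h_w)+\nu(w)^2.\tag{S2}$$

For selective $w$, (S1) gives $E(w)\ge\|t\|^2-R^2+(\nu(w)-R)^2$. Summing (S1) over an optimal code shows that each of its units gives equality in (S1). After rescaling these units, we obtain probabilities $\pi_r$ and at most $n$ selective units such that

$$\sum_r\pi_rh^+_{w_r}=\mathbf 1,\qquad\nu(w_r)=R,\qquad E(w_r)=\min_{w\text{ selective}}E(w)=\|t\|^2-R^2.\tag{S3}$$

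We call $t$ *admissible* if it satisfies (S1), $0<t_k<4$ for all $k$, and every minimizer of $E$ over $\mathbb R^{2n}$ is selective. We then call these minimizers *ground states*. They satisfy $\nu(w)=R$ and $F(h_w)=R^2$. Evaluating $E$ at $Rw/\nu(w)$ shows that

$$F(h_w)\le R\,\nu(w)\quad\text{for all }w,\tag{S4}$$

with equality exactly for nonnegative multiples of ground states.

A *mixture* is a convex combination of the functions $h_w$ of ground states. Every mixture $G$ is nonnegative and satisfies $G^-=0$ and $\langle t,G^+\rangle=R^2$.

### S1.2 Optimal networks of every depth are built from ground states

**Lemma S1.2.** *Let $t$ be admissible. In every optimal network, each first-layer unit is a nonnegative multiple of a ground state or of its mirror image. Moreover, $|b|\le1$ and there are mixtures $G,G'$ such that, on all pairs,*

$$f=b+(1-b)\,G-(1+b)\,\widetilde{G'}.\tag{S5}$$

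*Proof.* Write $A_l=\|W_l\|_F$. Let $H_1^2$ be the sum of $\nu(w)^2$ over the first layer. For $l\ge2$, let $H_l^2$ be the total squared activity of layer $l$ on the training set. Then

$$C=\sum_{l=1}^D\mu_lH_l^2+\sum_{l=2}^{D+1}\lambda_lA_l^2.$$

We show that every network satisfying (1) obeys

$$H_1A_2\cdots A_{D+1}\ge2R,\qquad H_lA_{l+1}\cdots A_{D+1}\ge2\sqrt N\quad(2\le l\le D).\tag{S6}$$

**Later layers.** Any $g\ge0$ satisfies $|\langle\mathbf 1,g^+-g^-\rangle|\le\sqrt N\|g\|$. For $D\ge2$, Cauchy–Schwarz therefore gives

$$2N=\langle\mathbf 1,f^+-f^-\rangle\le\sqrt N\,A_{D+1}H_D.$$

Together with $H_{l+1}\le A_{l+1}H_l$, this proves the second bound.

**First layer.** Assign each first-layer unit the budget $\beta=\nu(w)$. Assign a later unit $g=\sigma(\sum_rc_rg_r)$ the budget $\beta=\sum_r|c_r|\beta_r$. By induction, $\|g\|\le\beta$, and units with budget zero vanish on all inputs. We claim that every hidden unit satisfies

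$$F(g)\le R\beta,\qquad F(\tilde g)\le R\beta.\tag{S7}$$

For the first layer this is (S4). For a later unit, $g^+\le\sum_{c_r>0}c_rg_r^+$ and $g^-\ge\sum_rc_rg_r^-$. Hence

$$F(g)\le\sum_{c_r>0}c_rF(g_r)+\frac12\sum_{c_r<0}|c_r|\langle t,g_r^-\rangle\le R\sum_{c_r>0}c_r\beta_r+\frac{\|t\|}{2}\sum_{c_r<0}|c_r|\beta_r.$$

Since $\|t\|^2<4\langle t,\mathbf 1\rangle=4R^2$, the right side is at most $R\beta$. The same argument applies to $\tilde g$, which proves (S7).

If $F(g)=R\beta>0$, then every input with $c_r\beta_r\ne0$ must have $c_r>0$ and $F(g_r)=R\beta_r$. By induction, $g$ then equals $\beta/R$ times a mixture on all pairs.

Now let $a_r$ be the readout weights and $g_r$ the units of the last hidden layer. Then

$$2R^2=\langle t,f^+-f^-\rangle\le\sum_{a_r>0}a_rF(g_r)+\sum_{a_r<0}|a_r|F(\tilde g_r)\le R\sum_r|a_r|\beta_r\le R\,A_{D+1}\cdots A_2H_1.\tag{S8}$$

The last step applies Cauchy–Schwarz to each row of each weight matrix. This proves (S6).

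**Attainment.** Fix any positive $A_2,\dots,A_{D+1}$ and set $H_1=2R/(A_2\cdots A_{D+1})$. Take the units in (S3) and write $G_0=\sum_r\pi_rh_{w_r}$. Use first-layer weights $H_1\sqrt{\pi_r}\,w_r/R$ and feed them to a single unit with weights $A_2\sqrt{\pi_r}$. Continue with one unit per layer and weights $A_3,\dots,A_{D+1}$, and set $b=-1$. This network computes $2G_0-1$, satisfies (1), and attains every bound in (S6).

If $D=1$ and $b$ is fixed at zero, replace $\pi_r$ by $\pi_r/2$ and add the mirrored units with negated readout weights. This network computes $G_0-\tilde G_0$ and also attains the bound.

**Equality.** Since $\mu_1>0$, an optimal network must have equality throughout (S8). Otherwise the construction above, with the same $A_2,\dots,A_{D+1}$, would have a lower cost. Therefore $f=b+s_+G-s_-\widetilde{G'}$ for mixtures $G,G'$ and $s_\pm\ge0$. Pairing the constraints (1) with $t$ gives $s_\pm=1\mp b$, which proves (S5).

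Finally, equality in Cauchy–Schwarz makes the absolute values in each row of $W_l$, $l\ge2$, proportional to the budgets of the preceding layer. Every nonzero first-layer unit is thus connected to the output by a path of nonzero weights. Equality in (S7) propagates down this path, and (S4) identifies the unit. □

Equation (S5) has two consequences that we use repeatedly. First, $\bar f(i,j)$ is a convex combination of the values $h_w(i,j)-h_w(j,i)$ over ground states. Second,

$$\text{if }z_w(i,j)\ge1\text{ and }z_w(j,i)\le0\text{ for all ground states, then }f(i,j)\ge1\text{ and }f(j,i)\le-1.\tag{S9}$$

### S1.3 Tension and staircases

The energy is a sum over the two strands, which can be varied independently. Each contributes

$$E(p)=\sum_{k\text{ forward}}(\sigma(d_k)-t_k)^2+\sum_{k\text{ reverse}}\big(\sigma(-d_k)^2+t_k\sigma(-d_k)\big)+\varepsilon\|p\|^2.\tag{S10}$$

Define the *tension* $\tau_k=\varepsilon\sum_{i\le k}p_i$, with $\tau_0=0$. Adding $s$ to $p_1,\dots,p_k$ changes only the drop $d_k$, and it changes $\varepsilon\|p\|^2$ by $2\tau_ks+O(s^2)$. We call this *varying link $k$*. If $\tau_n=0$, then for every $q\in\mathbb R^n$ and $1\le k\le N$,

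$$\varepsilon\langle p,q\rangle=\sum_{j=1}^N\tau_j(q_j-q_{j+1}),\qquad\varepsilon d_k=2\tau_k-\tau_{k-1}-\tau_{k+1}.\tag{S11}$$

The *staircase* $q^I$ on an interval $I$ is the sequence with sum zero, drop one on forward links, and drop zero on reverse links. Number the items of $I$ by $1,\dots,\ell$. Let $\chi_i=\pm1$ alternate, with $\chi_i=1$ at the start of each forward link, and let $\bar\chi$ be its mean. Then

$$q^I_i=\tfrac12\big(\tfrac{\ell+1}2-i\big)+\tfrac14(\chi_i-\bar\chi).\tag{S12}$$

Expanding the square gives $\|q^I\|^2=(\ell^3-\ell)/48+\ell(1-\bar\chi^2)/16$, plus $\chi_1\ell/8$ if $\ell$ is even. Hence

$$\big|\,\|q^I\|^2-\ell^3/48\,\big|\le\ell/6.\tag{S13}$$

The partial sums of a staircase are nonnegative, since it is nonincreasing with sum zero. Summing (S12) gives

$$\sum_{i\le k}q_i^I=\tfrac14\big(k(\ell-k)+\chi_k\delta_k\big),\qquad\delta_k\in[0,1].\tag{S14}$$

For even $\ell$, $\delta_k$ is $1$ at odd $k$ and $0$ at even $k$. For odd $\ell$, it is $1-k/\ell$ at odd $k$ and $k/\ell$ at even $k$.

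### S1.4 Proof of Theorem 1 and its corollary

Let $w^*$ be the unit whose two strands are staircases on the whole list. By (S12), its preactivation is (4). With $\delta_k$ as in (S14) for $\ell=n$, set

$$t_k=1+\tfrac\varepsilon4\big(k(n-k)+\delta_k\big),\tag{S15}$$

and define $E$ by (S2). Since $\varepsilon n^3\le64$, we have $0<t_k-1\le4/n+16/n^3<1$. We first show that $w^*$ is the unique minimizer of $E$.

Fix one strand, with staircase $p^*$ and tension $\tau$. On forward links $\tau_k=t_k-1$. On reverse links $\tau_k\le t_k-1$, and hence $2\tau_k\le t_k$. By (S11) and (S13),

$$e^*:=\varepsilon\|p^*\|^2=\sum_{k\text{ forward}}\tau_k\le\tfrac43\big(1+\tfrac8{n^2}\big)<\tfrac{14}9.$$

Let $p$ be any competing strand, with drops $d_k$ and break set $B$. Let $p'$ consist of the staircases on its chunks, and let $\tau'$ be the tension of $p'$. Then $\tau'\ge0$, and $\tau'$ vanishes on $B$. Because $p^*-p'$ is constant on each chunk, $\tau-\tau'$ is the linear interpolation of $\tau$ between the points of $B\cup\{0,n\}$. With $\tau_B:=\max_{k\in B\cup\{0\}}\tau_k$, this gives

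$$0\le\tau_k-\tau'_k\le\min(\tau_k,\tau_B).\tag{S16}$$

By (S11),

$$\varepsilon\|p\|^2=\varepsilon\|p-p'\|^2-\varepsilon\|p'\|^2+2\sum_k\tau_k'd_k,\qquad\varepsilon\|p'\|^2=\sum_{k\text{ intact}}\tau'_k.$$

We substitute this into (S10) and add each term $2\tau'_kd_k$ to the contribution of its link.

- A reverse link contributes at least zero, because $0\le2\tau'_k\le t_k$.
- A break contributes $t_k^2=1+2\tau_k+\tau_k^2$.
- An intact link contributes $(d_k-t_k)^2+2\tau_k'd_k\ge2\tau'_kt_k-\tau_k'^2=2\tau_k'+\tau_k^2-(\tau_k-\tau_k')^2$.

We have $E(p^*)=e^*+\sum_{k\text{ forward}}\tau_k^2$, and (S16) gives $\sum_{k\text{ intact}}(\tau_k-\tau_k')^2\le\tau_Be^*$. Therefore

$$E(p)-E(p^*)\ge\varepsilon\|p-p'\|^2+|B|+(2-e^*)\tau_B-\varepsilon\big(\|p^*\|^2-\|p'\|^2\big).\tag{S17}$$

If $B$ is empty, the right side equals $\varepsilon\|p-p^*\|^2$. If $|B|\ge2$, it is at least $2-e^*>0$.

Suppose $B=\{k\}$. Put $m=k(n-k)\ge6$, $\theta=4m/n^2\le1$, and $\rho=\varepsilon n^3/64\le1$. Centering the two parts of $p^*$ separately gives

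$$\varepsilon\big(\|p^*\|^2-\|p'\|^2\big)=\frac{n\tau_k^2}{\varepsilon m}\le\frac{\varepsilon n(m+1)^2}{16m}\le\rho\Big(\theta+\frac{26}{3n^2}\Big).$$

Also $\tau_k\ge\varepsilon m/4=4\rho\theta/n$ and $2-e^*>4/9$. The right side of (S17) is thus at least

$$1-\rho\Big[\theta\Big(1-\frac{16}{9n}\Big)+\frac{26}{3n^2}\Big]\ge\frac{16}{9n}-\frac{26}{3n^2}>0.$$

So $w^*$ is the unique minimizer of $E$.

It remains to verify (S1). Put $R_*=\nu(w^*)$. Summing the forward tensions of both strands gives $\langle t,\mathbf 1\rangle=N+\varepsilon\|w^*\|^2=R_*^2$. Hence $\min E=\|t\|^2-R_*^2$. Evaluating $E$ at $R_*w/\nu(w)$ gives $F(h_w)\le R_*\nu(w)$ for all $w$. Summing this over any code shows $R\ge R_*$. Since $w^*$ alone is a code, $R=R_*$.

Thus $t$ is admissible and $w^*$ is its only ground state. Lemma S1.2 gives the stated form of the network. For $i<j$ we have $z^*(i,j)\ge1$ and $z^*(j,i)\le0$, which gives the remaining claims. □

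*Proof of the corollary.* Take any sequence of penalized minimizers with $\gamma\to0$. Their cost is at most that of an optimal network and their squared error tends to zero. A subsequence therefore converges to an optimal network.

The limit has a unit with weights $sw^*$, $s>0$, and readout weight $a>0$. Optimality under the rescaling $(w,a)\mapsto(\kappa w,a/\kappa)$ gives $\lambda_2a^2=\mu_1s^2R^2$. Along the subsequence, this unit is eventually active on every trial $(k,k+1)$. Varying its forward link $k$ gives

$$a\,\big(1-f(k,k+1)\big)=\gamma\mu_1(d_k+\tau_k),$$

where all quantities refer to the penalized minimizer. Since $d_k+\tau_k\to st_k$, we obtain $(1-f(k,k+1))/\gamma\to\sqrt{\lambda_2\mu_1}\,t_k/R$. A mirrored unit gives the same limit for $(1+f(k+1,k))/\gamma$. The limit does not depend on the subsequence, so (S15) proves the claim. □

## S2 Detailed analysis of long lists

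Throughout this section, $t$ is any vector satisfying (S1). We set $L=\max_kt_k$ and $\eta=2\varepsilon^{1/4}$, and we assume $\eta<\frac14$. A *restricted minimizer* is a strand that minimizes (S10) subject to $d_k\ge0$ on reverse links. Both strands of every unit in (S3) are restricted minimizers.

### S2.1 The structure of a minimizing strand

**Lemma S2.1.** *We have $t_k\ge1$ for all $k$.*

*Proof.* Let $p$ be a restricted minimizer. Shifting all its entries shows $\tau_n=0$. Varying a forward link gives $\tau_k=0$ if $d_k<0$, and $d_k=t_k-\tau_k$ if $d_k>0$.

Suppose the minimum of $\tau$ is negative, and let $k$ be the first index attaining it. By (S11), $d_k<0$. Then $k$ is a forward link and $\tau_k=0$, a contradiction. Hence $\tau\ge0$, and $d_k\le t_k$ on intact links. By (S3), for each $k$ some unit has $d_k\ge1$ on its forward link $k$. □

For any set $B$ of forward links, let $\hat E(p,B)$ be (S10) with the forward terms replaced by $t_k^2$ for $k\in B$ and by $(d_k-t_k)^2$ for $k\notin B$. Thus $\hat E(p,B)=E(p)$ when $B$ is the break set of $p$.

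**Lemma S2.2.** *Let $p$ be a restricted minimizer or, if $L\le2$, an unrestricted minimizer of (S10). Then $p$ and its break set minimize $\hat E$ over all $B$ and all strands in the same class. Each chunk sums to zero, and*

$$d_k=0\text{ on reverse links},\qquad(1-\eta)t_k\le d_k\le t_k\text{ on intact links},\qquad\varepsilon p_i^2\le4\eta L^2.$$

*Proof.* Let $(p,B)$ be any minimizer of $\hat E$ in the given class. We show that $B$ is the break set of $p$ and that the listed properties hold. This implies $\min\hat E=\min E$, and hence the lemma.

Shifting $p$ and varying forward links gives $\tau_k=0$ on $B\cup\{n\}$, and $d_k=t_k-\tau_k$ on the other forward links. In particular, each interval cut out by $B$ sums to zero.

**The tension is small.** Fix a forward link $k\notin B$ and put $M=\lceil\varepsilon^{-1/2}\rceil$. Let $r(i)$ be the number of other forward links between link $k$ and item $i$. Define

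$$\psi_i=-\sigma\big(1-r(i)/M\big)\quad(i\le k),\qquad\psi_i=\sigma\big(1-r(i)/M\big)\quad(i>k).$$

The drop of $\psi$ is $-2$ at link $k$, is $1/M$ on at most $2M$ other forward links, and is zero elsewhere. Also $\|\psi\|^2\le4M$.

Compare $(p,B)$ with $(p+s\psi,B\cup\{k\})$. By (S11) and the stationarity conditions, the terms linear in $s$ cancel on every link except $k$. Thus, for all real $s$,

$$0\le t_k^2-4\tau_ks+\big(2/M+4\varepsilon M\big)s^2\le t_k^2-4\tau_ks+10\sqrt\varepsilon\,s^2.$$

Minimizing over $s$ gives $|\tau_k|\le\eta t_k$. Hence $d_k\ge(1-\eta)t_k>0$.

**Reverse links have drop zero.** In the unrestricted case, suppose a reverse link has $d_k<0$. Varying it gives $\tau_k=t_k/2-d_k>\frac12$. But its neighbors are forward links or ends of the list, so (S11) gives $\tau_k\le\eta L<\frac12$. This is a contradiction.

In both cases, $p$ is therefore nonincreasing with sum zero on each interval. It follows that $\tau\ge0$, so $d_k\le t_k$ on forward links outside $B$. Each interval starts at a nonnegative value and ends at a nonpositive one. Hence $d_k\le0$ on $B$, and $B$ is exactly the break set.

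If a reverse link had $d_k>0$, varying it would give $\tau_k=0$. This is impossible, since the proper partial sums of a nonconstant, nonincreasing sequence with sum zero are positive. So $d_k=0$ on reverse links, and (S11) gives $\tau_k\le\eta L$ on all links.

**Amplitude.** Suppose a chunk starts at a value $P>0$. Its drops are at most $L$, so its first $\lfloor P/2L\rfloor+1$ entries are at least $P/2$. The tension after these entries is at least $\varepsilon P^2/4L$. Hence $\varepsilon P^2\le4\eta L^2$. The same argument applies from the other end of the chunk, and monotonicity bounds the entries in between. □

### S2.2 All breaks have asymptotically the same cost

**Lemma S2.3.** *As $\varepsilon\to0$, $L\to1$ uniformly in $n$ and in the choice of $t$. In particular, $t$ is admissible for all sufficiently small $\varepsilon$.*

*Proof.* Fix $\delta\in(0,1)$ and an integer $m\ge4/\delta$. Put $\zeta=16m\eta+4\varepsilon m^3$, which tends to zero with $\varepsilon$.

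We first bound the cost of moving a break. Let $p$ be a restricted minimizer with break set $B$, and let $k\in B$. Let $k'$ be a forward link with $0<|k'-k|\le2m$ and no break strictly between $k$ and $k'$. Extend the chunk on the far side of $k$ from $k'$ across link $k$ and up to link $k'$, using drops $t_j$ on forward links and zero on reverse links. Replace $B$ by $(B\setminus\{k\})\cup\{k'\}$.

This changes at most $2m$ entries, and each new entry has magnitude at most $\max_i|p_i|+mL$. By the amplitude bound, the new entries contribute at most $\zeta L^2$ to $\hat E$. Optimality for $\hat E$ therefore gives

$$t_k^2\le\zeta L^2\quad\text{if }k'\in B,\qquad t_k^2\le t_{k'}^2+\zeta L^2\quad\text{otherwise}.$$

We conclude the following.

(∗) *If $k$ is a break with $t_k^2>\zeta L^2$, there is no other break within distance $2m$, and $t_{k'}^2\ge t_k^2-\zeta L^2$ for every forward link $k'$ within that distance.*

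Now suppose $L>1+\delta$, with $\varepsilon$ small in terms of $\delta$ and $m$. Choose $k$ with $t_k=L$. Draw a unit from (S3) with probabilities $\pi_r$, and consider its strand in which $k$ is a forward link. Let $\varphi_j$ be the probability that the forward link $j$ is a break. By (S3) and Lemma S2.2,

$$1\ge(1-\varphi_j)(1-\eta)t_j.\tag{S18}$$

Hence $\varphi_k>0$, so some restricted minimizer has a break at $k$.

If $n<4m+2$, this strand has energy at least $L^2$. The centered strand with forward drops $t_j$ and reverse drops zero has energy at most $\varepsilon n^3L^2<L^2$. This is a contradiction.

If $n\ge4m+2$, there are $m+1$ consecutive forward links with $k$ at one end. By (∗), each has $t_j\ge\sqrt{1-\zeta}\,L$. By (S18), each therefore has $\varphi_j\ge\delta/4$. These probabilities sum to more than one, so some strand has two breaks among these links. Since $1-\zeta>\zeta$, this contradicts (∗).

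Thus $L\le1+\delta$. Together with Lemma S2.1, this proves $L\to1$. Once $L\le2$, Lemma S2.2 shows that all unrestricted minimizers are selective, so $t$ is admissible. □

From now on, $\varepsilon$ is small enough for Lemma S1.2 to apply. In every ground state, intact links have drop $1+o(1)$, reverse links have drop zero, and chunks sum to zero. On a chunk of length $\ell$ with midpoint $i_0$, we therefore have, uniformly,

$$p_i=\tfrac12(i_0-i)+o(1)\,\ell+O(1).\tag{S19}$$

### S2.3 The number and length of the chunks

**Lemma S2.4.** *Let $\varepsilon\to0$ and $\varepsilon n^3\to x\in(0,\infty]$. The following hold uniformly over strands of ground states. If $x<\infty$, the number $K$ of chunks eventually satisfies $x_{K-1}\le x\le x_K$, and each chunk has length $(1+o(1))n/K$. If $x=\infty$, each chunk has length $(1+o(1))(24/\varepsilon)^{1/3}$.*

*Proof.* Consider a block of $K$ consecutive chunks $I_1,\dots,I_K$. We may cut the same block at other forward links into intervals $I'_1,\dots,I'_{K'}$. On each of them, we use the centered sequence with forward drops $t_j$ and reverse drops zero.

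A centered sequence of length $\ell$ has squared norm $\ell^{-1}\sum_{i<j}(p_i-p_j)^2$. This quantity is increasing in the drops when they are nonnegative. Optimality for $\hat E$, with Lemmas S2.1 and S2.2, thus gives

$$K-1+(1-\eta)^2\sum_a\varepsilon\|q^{I_a}\|^2\le L^2\Big(K'-1+\sum_a\varepsilon\|q^{I'_a}\|^2\Big).\tag{S20}$$

If the block has more than $2K'$ items, the new lengths can be chosen within two of an equal division.

Write $y_a=\varepsilon^{1/3}|I_a|$. By (S13), $\varepsilon\|q^{I_a}\|^2=y_a^3/48+O(\varepsilon^{2/3}y_a)$. Taking $K=1$ and $K'=2$ in (S20) gives $y^3/48\le1+y^3/192+o(1)(1+y^3)$. Every chunk therefore has $y\le5$ for small $\varepsilon$.

Now consider any sequence of blocks with a fixed number $K$ of chunks. Pass to a subsequence along which all $y_a$ converge, and denote their limits again by $y_a$, with sum $Y$. Then (S20) gives

$$K+\frac1{48}\sum_{a=1}^Ky_a^3\le K'+\frac{Y^3}{48K'^2}\qquad\text{for all }K'\ge1.$$

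(If $Y=0$, the case $K'=1$ implies the others.) Taking $K'=K$ and using strict convexity shows that all $y_a$ equal $Y/K$. Comparing with $K'=K\pm1$ then gives

$$x_{K-1}\le Y^3\le x_K.\tag{S21}$$

If $x<\infty$, apply (S20) to the whole list with $K'=1$. This bounds the number of chunks, so the preceding argument applies to the whole list, with $Y^3=x$. Since the strands and subsequences were arbitrary, the first claim follows.

If $x=\infty$, the number of chunks diverges, because each has $y\le5$. For any fixed $K$, every chunk eventually lies in a block of $K$ consecutive chunks. By (S21), every limit point $y$ of its scaled length satisfies $x_{K-1}/K^3\le y^3\le x_K/K^3$. Both bounds tend to $24$ as $K\to\infty$. □

### S2.4 Proof of Theorem 2

By Lemmas S2.3 and S1.2, every nonzero first-layer unit is eventually a positive multiple of a ground state or of its mirror image. Lemma S2.4 proves (b) and the statement about chunks in (a).

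**Behavior in (a).** Suppose $\xi_i\in[\delta,1-\delta]$. By Lemma S2.4 and (S19), both strands of every ground state satisfy

$$p_i=\frac n{2J}\Big(\frac12-\xi_i\Big)+o(n).$$

The preactivation $z_w(i,j)$ is the $i$th entry of one strand minus the $j$th entry of one strand. So, for two such items,

$$z_w(i,j)=\frac n{2J}(\xi_j-\xi_i)+o(n).$$

Since $\sigma(s)-\sigma(-s)=s$ and $\sigma$ is Lipschitz, (S5) gives the formula for $\bar f$. If in addition $\xi_j-\xi_i\ge\delta$, then (S9) shows that the network eventually chooses $i$ in both orders.

These conditions determine the choice on all but a fraction $O(\delta)+o(1)$ of pairs. For two uniformly chosen items, the chunk indices and relative positions are asymptotically independent and uniform. With probability $1/J$ the items share a chunk, and choosing the smaller $\xi$ is correct. Otherwise that choice is correct with probability $\frac12$. Letting $\delta\to0$ gives the limiting accuracy

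$$\frac1J+\frac12\Big(1-\frac1J\Big)=\frac{J+1}{2J}.$$

**Errors in (c).** If $x=\infty$, set $\ell=(24/\varepsilon)^{1/3}$. If $64<x<\infty$, Lemma S2.4 allows either one number of chunks or two consecutive numbers, all at least two. In that case let $\ell$ be $n$ divided by the largest allowed number.

In both cases, the first two chunks of every strand of every ground state have lengths $\ell_1$ and $\ell_1+o(\ell)$. The length $\ell_1$ may depend on the strand, but it satisfies

$$(1-o(1))\,\ell\le\ell_1\le\big(\tfrac32+o(1)\big)\,\ell.$$

Choose $i=0.9\,\ell+O(1)$ and $j=1.6\,\ell+O(1)$ with $j-i$ odd. Then $i$ lies in the first chunk and $j$ in the second. By (S19),

$$p_j-p_i=\tfrac12(\ell_1-0.7\,\ell)+o(\ell)\ge(0.15-o(1))\,\ell,$$

which tends to infinity. Because $j-i$ is odd, $z_w(i,j)=p_i-p_j$ in one strand and $z_w(j,i)=p_j-p_i$ in the other. Eventually, then, $z_w(j,i)\ge1$ and $z_w(i,j)\le0$ for every ground state. By (S9), $f(j,i)\ge1$ and $f(i,j)\le-1$, although $i<j$. □
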